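# THE p-CENTRE PROBLEM WITH OUTLIERS: A SHARP THRESHOLD FOR EACH FIXED WEIGHT RATIO

Claude

*Autonomous unpublished manuscript*

We consider the weighted $p$-centre problem in a finite metric space when $z$ points may be left unserved. Let $\alpha$ be the ratio of the largest weight to the smallest, and let $\delta=\min(3,1+\alpha)$. For fixed $\alpha$ and $\varepsilon>0$, we obtain $\delta+\varepsilon$ times the optimum in polynomial time. For unrestricted weights and fixed $\varepsilon$, we obtain $\delta$ times the optimum in polynomial time if $(1+\varepsilon)z$ points may be left unserved. Both heuristics are deterministic and use at most $p$ centres. Unless P = NP, no ratio below $\delta$ is attainable, even with a sufficiently small proportion of extra outliers.

*p-centre problem \* outliers \* worst-case analysis \* primal-dual heuristic*

## 1. Introduction

A minimax location model can be dominated by a few remote points, so it is natural to allow some points to be disregarded [7]. Let $X$ be a finite metric space with metric $d$, and let $V\subseteq X$ consist of $n$ points with positive weights $w(v)$. All data are rational. For $S\subseteq X$, let $F_z(S)$ be the $(z+1)$th largest of the numbers $w(v)d(v,S)$, $v\in V$, or zero if $z\ge n$. Given $p\ge1$ and $0\le z<n$, the problem is

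$$\text{minimize } F_z(S)\quad\text{subject to } S\subseteq X,\ |S|\le p. \tag{1.1}$$

We denote its optimal value by $F^*$, and put

$$\alpha=\max_{v}w(v)/\min_v w(v),\qquad \delta=\min(3,1+\alpha).$$

For $z=0$, Dyer and Frieze [10] proved that a greedy heuristic has worst-case ratio $\delta$. Plesník [15] then achieved ratio 2 for all weights, which made $\delta$ look like a peculiarity of one heuristic. We show that, once outliers are allowed, it belongs to the problem itself. *For every fixed $\alpha$, the infimum of the ratios attainable for (1.1) in polynomial time is exactly $\delta$, unless P = NP.* The best earlier guarantees for general weights were 9 [4,12] and $1+3\sqrt3\approx6.196$ [8].

In Section 2 we obtain ratio $\delta+\varepsilon$ in time $n^{O(1+\varepsilon^{-1}\log\alpha)}$ times a polynomial. In Section 3 we remove all dependence on $\alpha$ from the exponent and obtain ratio $\delta$, at the cost of $\varepsilon z$ further outliers. That method also applies when every point has its own arbitrary nondecreasing cost function. Section 4 gives the lower bound. We do not settle whether polynomial time suffices when $\alpha$ is unbounded and no further outliers are allowed.

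Both heuristics put a price on opening a centre and let the points pay for centres, heaviest first. The difficulty is to finish with the right number of centres. The first heuristic raises the price so gradually that the number cannot skip over $p$. The second uses a dichotomy. If a low price already gives few centres, a small error in their number is cheap to repair. If it gives too many, some initial segment of them can be kept, and a fixed fraction of the allowance for outliers can then be spent safely. This can happen only a bounded number of times.

## 2. A heuristic for bounded weight ratio

We work with a covering problem. There is a set $Y\subseteq X$ of *sites*, with $Y=X$ in the case of (1.1). There are $N$ *demands*, each a point $v$ with a radius $r_v\ge0$ and a penalty $\pi_v\ge0$. Several demands may occupy the same point.

A site $f$ *hits* $v$ if $d(v,f)\le r_v$. Let $C_f$ be the set of demands it hits, and let $C_S=\bigcup_{f\in S}C_f$. For a vector $y$, write $y(A)=\sum_{v\in A}y_v$. Our bounds on penalties will hold for any $Z$ satisfying

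$$\text{some set $O$ of at most $p$ sites fails to hit demands of total penalty at most $Z$.} \tag{2.1}$$

Divide the demands into classes $1,\ldots,L$, and write $u\preceq v$ if the class of $u$ is at most that of $v$. Let $\theta\ge1$ be such that $u\preceq v$ implies $r_u\le\theta r_v$. A set $S$ of sites *serves* $v$ if $d(v,S)\le(1+2\theta)r_v$. Let $\operatorname{pen}(S)$ be the total penalty of the demands it does not serve. We have

$$\text{if $u\preceq v$, some site hits both $u$ and $v$, and $f$ hits $u$, then $f$ serves $v$,} \tag{2.2}$$

since then $d(v,f)\le r_v+2r_u$.

For $\lambda\ge0$, a *payment at price $\lambda$* is a vector $y$ such that

(i) $0\le y\le\pi$, and $y(C_f)\le\lambda$ for every site $f$;

(ii) whenever $y_v<\pi_v$, some site $f$ hitting $v$ has $y(\{u\in C_f:u\preceq v\})=\lambda$.

We say that the site in (ii) *blocks* $v$. A site $f$ is *tight* if $y(C_f)=\lambda$, and its *bundle* is then $B_f=\{u\in C_f:y_u>0\}$. Let $G(y)$ be the graph on the tight sites in which two are adjacent when their bundles meet.

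Call $S$ *dominant* for $y$ if every tight site either lies in $S$ or has a member of its bundle hit by $S$. Every dominating set of $G(y)$ is dominant, and hence so is every maximal independent set. For dominant $S$,

$$\operatorname{pen}(S)\le Z+\lambda p-y(C_S). \tag{2.3}$$

To see this, suppose $y_v<\pi_v$, and let $f$ block $v$. All $u\in B_f$ satisfy $u\preceq v$, so $S$ serves $v$, either directly or by (2.2). Thus each unserved demand lies outside $C_S$ and has $\pi_v=y_v$. It remains to note that $\sum_v y_v\le Z+\lambda p$, by (2.1) and (i).

The first lemma says that a small change of price needs only a small change of payment.

**Lemma 1.** *Given a payment $y$ at price $\lambda$, and $\eta>0$, we can compute in polynomial time a payment $y'$ at price $\lambda+\eta$ with*
$$\eta+\|y'-y\|_1\le (N^2+N+1)^L\eta .$$

**Proof.** We treat the classes in increasing order. On reaching class $l$, let $E$ be $\eta$ plus the sum of $|y'_u-y_u|$ over the earlier classes. The *room* at a site $f$ is the price less the payments of the earlier classes in $C_f$. The new room is nonnegative and differs from the old room by at most $E$.

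First set $y'_v=\max(0,y_v-E)$ throughout class $l$. These values fit into the new room at every site. Indeed, their sum over $C_f$ is either zero or at least $E$ below the old sum. Then increase them one at a time, each as far as its penalty and the room at the sites permit. This establishes (i) and (ii) up to class $l$.

If $y_v=\pi_v$, then $|y'_v-y_v|\le E$. Otherwise, consider a site which blocked $v$ under $y$. Before the increases, its unused room was at most $(N+1)E$. Hence $|y'_v-y_v|\le(N+1)E$ in either case. So each class multiplies $E$ by at most $1+N(N+1)$, and initially $E=\eta$. ∎

The second lemma adapts a device of Ahmadian et al. [1].

**Lemma 2.** *Let $y,y'$ be payments at prices $\lambda,\lambda+\eta$, where $\eta>0$. Let $I$ be a maximal independent set of $G(y)$ with $|I|>p$. In polynomial time we can find either*

(a) *a set $S$ of at most $p$ sites with $\operatorname{pen}(S)\le Z+p(\eta+\|y'-y\|_1)$, or*

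(b) *a maximal independent set of $G(y')$ with more than $p$ members.*

**Proof.** Take disjoint copies of $G(y)$ and $G(y')$, each vertex keeping its own bundle. Join vertices in different copies whenever their bundles meet, and extend $I$ to a maximal independent set of the whole graph.

Now delete the vertices of $G(y)$ one at a time. After each deletion, extend what remains of the independent set to a maximal one. Its size falls by at most one in each such step. If it never equals $p$ after an extension, we end with (b).

Otherwise, stop when it equals $p$, and let $S$ be the corresponding sites. All vertices of $G(y')$ are still present, so $S$ is dominant for $y'$. Let $y''$ be the coordinatewise minimum of $y$ and $y'$. The $p$ bundles are disjoint, and each has $y''$-value at least $\lambda-\|y'-y\|_1$. Hence
$$y'(C_S)\ge p(\lambda-\|y'-y\|_1),$$
and (2.3), applied to $y'$, gives (a). ∎

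**Heuristic A**

(0) If $|Y|\le p$, return $Y$. Otherwise set $\lambda\leftarrow0$, $y\leftarrow0$, $I\leftarrow Y$ and $\eta\leftarrow 1/\big(2p(N^2+N+1)^L\big)$.

(1) Repeat the following.

- Compute $y'$ by Lemma 1, and apply Lemma 2.
- In case (a), return $S$.
- In case (b), replace $I$ by the new independent set, $y$ by $y'$, and $\lambda$ by $\lambda+\eta$.

The initial choice is valid because, at price zero, every site is tight and every bundle is empty. Once the price exceeds $\sum_v\pi_v$ there are no tight sites, so case (b) is impossible. The heuristic therefore stops within $1+\eta^{-1}\sum_v\pi_v$ repetitions, with

$$|S|\le p,\qquad \operatorname{pen}(S)\le Z+\tfrac12. \tag{2.4}$$

For small $\alpha$ we use instead the rounding of Chakrabarty, Goyal and Krishnaswamy [6], whose argument needs no change.

**Lemma 3.** *Problem (1.1) can be solved within ratio $1+\alpha$ in polynomial time.*

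**Proof.** The value $F^*$ is one of the numbers $w(v)d(v,x)$. We try them all and keep the best solution, so we may suppose it known. Make each $v\in V$ a demand with $r_v=F^*/w(v)$, and solve the feasible linear system
$$x\ge0,\quad \sum_f x_f\le p,\quad 0\le c_v\le1,\quad c_v\le\sum_{f:\,v\in C_f}x_f,\quad\sum_v c_v\ge n-z.$$

Repeatedly choose a remaining point $u$ with largest $c_u$. Remove the group $V_u$ consisting of $u$ and all remaining $v$ for which some site hits both $u$ and $v$.

No site hits two chosen points, so $\sum_u c_u\le p$. Also $\sum_u c_u|V_u|\ge n-z$. Since $c_u\le 1$, the $p$ largest groups contain at least $n-z$ points. Put centres at their chosen points. For $v\in V_u$ we have $d(u,v)\le r_u+r_v\le(1+\alpha)r_v$. ∎

**Theorem 1.** *For $0<\varepsilon\le1$, a set $S$ with $|S|\le p$ and*
$$F_z(S)\le(\delta+\varepsilon)F^*$$
*can be found in time $n^{O(1+\varepsilon^{-1}\log\alpha)}$ times a polynomial in the input size. If the weights take only $L$ distinct values, then $F_z(S)\le\delta F^*$ can be achieved in time $n^{O(L)}$ times a polynomial.*

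**Proof.** By Lemma 3 we may assume $\delta=3$, and again we may suppose $F^*$ known. Put $r_v=F^*/w(v)$ and $\pi_v=1$. Then (2.1) holds with $Z=z$.

Let $\theta=1+\varepsilon/2$, and put $v$ in class $l$ when
$$\theta^{-l}<w(v)/\max_u w(u)\le\theta^{1-l}.$$
Then $u\preceq v$ implies $r_u\le\theta r_v$, and $L=O(1+\varepsilon^{-1}\log\alpha)$.

Penalties are integers, so (2.4) shows that Heuristic A leaves at most $z$ points unserved. All others have $w(v)d(v,S)\le(3+\varepsilon)F^*$. There are $pn^{O(L)}$ repetitions, and all payments are integer multiples of $\eta$, which gives the time bound.

For the second statement, use one class for each weight, heaviest first, and take $\theta=1$. ∎

## 3. A heuristic for arbitrary weights

Now number the demands $1,\ldots,N$ in order of nondecreasing radius, and give each its own class. Thus $\theta=1$, and to serve $v$ means to come within $3r_v$ of it. A payment $y^\lambda$ at price $\lambda$ is defined successively by

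$$y^\lambda_v=\min\Big\{\pi_v,\ \min_{f:\,v\in C_f}\Big(\lambda-\sum_{u\in C_f,\ u<v}y^\lambda_u\Big)\Big\},$$

where an empty minimum is infinite. If the price increases by $\eta$, the change in coordinate $v$ is at most $\eta$ plus the sum of the earlier changes, and so at most $2^{v-1}\eta$. Hence

$$\eta+\|y^{\lambda+\eta}-y^\lambda\|_1\le2^N\eta. \tag{3.1}$$

For $\lambda>0$ and a tight site $f$, let $t(f)$ be the largest member of $B_f$. Scan the tight sites in nondecreasing order of $t(f)$, accepting each one that is not adjacent to a site already accepted. Call the resulting maximal independent set $I^\lambda$, and put $I^0=Y$.

The next two lemmas deal with the two possibilities for $|I^\lambda|$. In both we assume $1\le p<|Y|$ and $\lambda>0$.

**Lemma 4.** *If $|I^\lambda|\le p$, we can find in polynomial time a set $S$ with $|S|\le p$ and $\operatorname{pen}(S)\le Z+2\lambda$.*

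**Proof.** Since $|I^0|>p$, bisection gives prices $0\le\mu<\nu\le\lambda$ with
$$|I^\mu|>p,\qquad |I^\nu|\le p,\qquad \nu-\mu\le\lambda/(p2^N).$$
This takes $N+\lceil\log_2p\rceil$ steps. Apply Lemma 2 to $y^\mu$, $y^\nu$ and $I^\mu$. In case (a) we are finished, by (3.1). In case (b) we have a maximal independent set $J$ of $G(y^\nu)$ with $|J|>p$.

If $|I^\nu|\ge p-2$, then $S=I^\nu$ suffices, by (2.3). Otherwise we transform $J$ into $I^\nu$ as follows. Choose $f\in I^\nu\setminus J$. While $J$ contains a neighbour $g$ of $f$, remove $g$, and then add vertices not dominated by $J\cup\{f\}$, one at a time, until there are none. When $J$ contains no neighbour of $f$, add $f$. Now $J$ is again a maximal independent set, and no member of $I^\nu$ has been removed. Repeat until $J=I^\nu$.

Throughout, $J$ is independent, changes by one vertex at a time, and can be made dominating by adding at most two vertices, namely the current $f$ and $g$. At some moment $|J|=p-2$. Let $S$ be the dominating set so obtained. Then $|S|\le p$ and $y^\nu(C_S)\ge(p-2)\nu$, so (2.3) gives $\operatorname{pen}(S)\le Z+2\nu$. ∎

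Suppose instead that $|I^\lambda|>p$. Write $y=y^\lambda$. Let $f_1,f_2,\ldots$ be the members of $I^\lambda$ in order of acceptance, with bundles $B_1,B_2,\ldots$. For $0\le i\le p$, put $P_i=\{f_1,\ldots,f_i\}$ and define new penalties

$$\pi^i_v=\begin{cases}0&\text{if $P_i$ serves $v$},\\ \pi_v-y_v&\text{if $P_i$ does not serve $v$ and $v\in B_{i+1}$},\\ \pi_v&\text{otherwise.}\end{cases}$$

In other words, we open the first $i$ sites and write off the payment made to the next. Since $y(B_{i+1})=\lambda$, every set $S$ satisfies

$$\operatorname{pen}_\pi(P_i\cup S)\le\operatorname{pen}_{\pi^i}(S)+\lambda. \tag{3.2}$$

The main point is that, for some $i$, the amount written off is recovered in full.

**Lemma 5.** *If $|I^\lambda|>p$, there is an $i\in\{0,\ldots,p\}$ such that (2.1) holds with $\pi,p,Z$ replaced by $\pi^i,\ p-i,\ Z-\lambda$.*

**Proof.** Let $O_i$ consist of the sites of $O$ which hit a member of $B_1\cup\cdots\cup B_i$. Choose the largest $i\in\{0,\ldots,p\}$ with $|O_i|\ge i$. Then $|O_{i+1}|\le i$, by maximality if $i<p$, and because $|O|\le p$ if $i=p$. Thus
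$$O_{i+1}=O_i,\qquad |O_i|=i.$$
We show that $O\setminus O_i$, which has at most $p-i$ sites, has the required property.

Let $W$ be the set of demands not hit by $O$, let $H$ be the set hit by $O_i$, and let $B=B_1\cup\cdots\cup B_{i+1}$. The sets $W$ and $H$ are disjoint. Their union contains every demand not hit by $O\setminus O_i$. It also contains $B$, since $O_{i+1}=O_i$. Moreover,
$$\pi(W)\le Z,\qquad y(H)\le i\lambda,\qquad y(B)=(i+1)\lambda. \tag{3.3}$$

We claim that $y_v=\pi_v$ for each $v\in H$ not served by $P_i$. Some site of $O_i$ hits both $v$ and a demand $u\in B_j$ with $j\le i$. If $u\le v$, then $f_j$ would serve $v$, by (2.2). Hence
$$v<u\le t(f_j)\le t(f_i).$$
If $y_v<\pi_v$, a site $f$ blocking $v$ has $t(f)\le v$, and so was scanned before $f_i$. Then $f$ belongs to $P_i$ or is adjacent to one of its members. In either case $P_i$ serves $v$, a contradiction. This proves the claim.

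Let $\chi_v$ be 1 for $v\in B$ and 0 otherwise. We now have
$$\pi^i_v\le\pi_v-\chi_vy_v\quad(v\in W),\qquad \pi^i_v\le y_v-\chi_vy_v\quad(v\in H).$$
If $P_i$ serves $v$, these hold because the left side is zero and the right side is nonnegative. If it does not, then $v\notin B_1\cup\cdots\cup B_i$, and they follow from the definition of $\pi^i$ and the claim. Summing, and using (3.3),
$$\pi^i(W\cup H)\le\pi(W)+y(H)-y(B)\le Z-\lambda .\qquad ∎$$

We do not know the right $i$, but there are only $p+1$ candidates. The price $\lambda$ stays fixed throughout the following recursion.

**Heuristic B$(\pi,p,j)$**

(0) If $p=0$, return $\emptyset$. If $|Y|\le p$, return $Y$.

(1) Compute $I^\lambda$ for the penalties $\pi$. If $|I^\lambda|\le p$, return the set given by Lemma 4.

(2) If $j=0$, return $\emptyset$. Otherwise form $P_i\cup \mathrm B(\pi^i,p-i,j-1)$ for $i=0,\ldots,p$, and return one of these sets with least penalty under $\pi$.

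**Theorem 2.** *Let $0<\varepsilon\le1$. Each of the following can be done in time $(p+1)^{O(1/\varepsilon)}$ times a polynomial in the input size.*

(a) *Given $Z>0$ satisfying (2.1), find at most $p$ sites $S$ such that the demands with $d(v,S)>3r_v$ have total penalty at most $(1+\varepsilon)Z$.*

(b) *In problem (1.1), with arbitrary weights, find $S$ with $|S|\le p$ and $F_{\lfloor(1+\varepsilon)z\rfloor}(S)\le\delta F^*$.*

**Proof.** We show by induction on $j$ that, if (2.1) holds with $Z=j\lambda$, then B$(\pi,p,j)$ returns a set of penalty at most $(j+2)\lambda$. This is immediate in Step (0), and is Lemma 4 in Step (1).

Suppose Step (2) is reached. Lemma 5 shows that $j\ge1$, since penalties are nonnegative. It also shows that one of the recursive calls satisfies the inductive hypothesis. That call gives penalty at most $(j+1)\lambda$, and (3.2) completes the induction.

For (a), take $j=\lceil2/\varepsilon\rceil$ and $\lambda=Z/j$. The recursion has depth at most $j$ and at most $p+1$ branches at each call. All penalties passed to recursive calls are integer combinations of $\lambda$ and the original penalties, and never increase, so their lengths stay polynomial.

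For (b), use Lemma 3 if $\alpha\le2$. Otherwise apply (a) with $r_v=F^*/w(v)$, $\pi_v=1$ and $Z=\max(z,1/3)$, trying all candidates for $F^*$ as before. ∎

Since radii and penalties are unrestricted in (a), the factor 3 is not confined to minimax objectives. In the next two results, centres may be restricted to any prescribed nonempty set $Y\subseteq X$.

**Corollary 1.** *Let each $v\in V$ have a nonnegative, nondecreasing cost function $c_v$, with given rational values at its distances to the sites. For fixed $\varepsilon>0$, we can find in polynomial time a set $S$ of at most $p$ sites with*
$$\sum_v c_v\big(d(v,S)/3\big)\le(1+\varepsilon)\min_{1\le|O|\le p}\sum_v c_v\big(d(v,O)\big).$$

**Proof.** Let $\rho_1<\rho_2<\cdots$ be the distinct distances from $v$ to the sites. For each consecutive pair, place at $v$ a demand with radius $\rho_k$ and penalty $c_v(\rho_{k+1})-c_v(\rho_k)$.

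Then $c_v(d(v,O))$ equals $c_v(\rho_1)$ plus the penalties of the demands at $v$ not hit by $O$. For nonempty $S$, the value $c_v(d(v,S)/3)$ is at most $c_v(\rho_1)$ plus the penalties of those not served by $S$.

Apply Theorem 2(a) with a suitably smaller $\varepsilon$, and keep the solution of least penalty, adding a site if it is empty. The values of $Z$ to be tried increase geometrically, from one third of the least positive penalty until they exceed the total penalty. The first value deals with an optimal penalty of zero. ∎

As an application, suppose the weights are not known until after the centres have been chosen.

**Corollary 2.** *Let the $w(v)$ be independent nonnegative random variables with explicitly given finite distributions, and let $\Phi(S)=\mathrm E\max_v w(v)d(v,S)$. For fixed $\varepsilon>0$, $\Phi$ can be minimized over sets of at most $p$ sites, within ratio $3+\varepsilon$, in polynomial time.*

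**Proof.** Let $O$ be optimal, with value $\Phi^*$. The case $\Phi^*=0$ is trivial. Otherwise, by trying powers of 2, we may assume we know some $M\in[\Phi^*,2\Phi^*]$. Put
$$g_{v,t}(x)=-\ln\Pr(w(v)x\le t),\qquad a^*(t)=\exp\Big(-\sum_v g_{v,t}(d(v,O))\Big).$$
By independence, $\Phi^*=\int_0^\infty(1-a^*(t))\,dt$.

Let $\psi(a)=1-a+a\ln a$. With the convention $0\cdot\infty=0$, concavity gives $1-e^{-G}\le\psi(a)+aG$ for $0\le a\le1$ and $0\le G\le\infty$. For a step function $a(t)$ with values in $[0,1]$ which is eventually 1, define
$$\Psi=\int_0^\infty\psi(a(t))\,dt,\qquad c_v(x)=\int_0^\infty a(t)g_{v,t}(x)\,dt.$$
Each $c_v$ is nondecreasing, and for every $S$,
$$\Phi(S)/3\le\Psi+\sum_vc_v\big(d(v,S)/3\big). \tag{3.4}$$

Fix an integer $k\ge6$. Take $a(t)=1$ for $t\ge kM$. Divide $[0,kM)$ into $k^2$ equal intervals. On each, let $a$ be the value of $a^*$ at the left end, rounded down to a multiple of $k^{-2}$. The number of possible functions $a$ depends only on $k$, so we can try them all.

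For $t<kM$ we have $a\le a^*$, and hence $\psi(a)-a\ln a^*\le1-a$. Also $\int_0^{kM}(a^*-a)\,dt\le2M/k$, since $a^*$ is nondecreasing. For $t\ge kM$, Markov's inequality gives $a^*\ge1-1/k$, so $-\ln a^*\le(1+2/k)(1-a^*)$. Therefore
$$\Psi+\sum_vc_v(d(v,O))\le(1+6/k)\Phi^*.$$

Truncate the $c_v$ at $10M$, and approximate them from above, within a factor $1+1/k$, by nondecreasing rational values. Apply Corollary 1 with $\varepsilon=1/k$. The resulting total cost is less than $10M$, so none of its terms was truncated. By (3.4), $\Phi(S)\le(3+O(1/k))\Phi^*$. Finally, $\Phi$ can be evaluated in polynomial time, so we can select the best of the solutions tried. ∎

## 4. A matching lower bound

We use the result of Alimonti and Kann [2] that minimum vertex cover in cubic graphs is APX-hard. Thus there is a $\gamma>0$ such that it cannot be approximated within ratio $1+\gamma$ in polynomial time, unless P = NP.

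**Theorem 3.** *Suppose P $\ne$ NP. There is an absolute constant $\varepsilon_0>0$ such that, for every rational $\alpha\ge1$ and every $c<\min(3,1+\alpha)$, no polynomial-time algorithm always finds $S$ with $|S|\le p$ and*
$$F_{\lfloor(1+\varepsilon_0)z\rfloor}(S)\le cF^*,$$
*even if all weights are $1$ or $\alpha$.*

**Proof.** Take a cubic graph on $m$ vertices, which we may assume connected. By trying all values, we may suppose that $p$ is the size of its smallest vertex cover. Then $p\ge m/2$. Construct a network as follows.

- Each vertex gives a point of weight 1.
- To each vertex point attach $m$ *pendant* points of weight $\alpha$, by links of length 1. A vertex point and its pendants form a *group*.
- Each edge gives $m$ points of weight 1, each joined to the two corresponding vertex points by links of length $\alpha$.

Let $X=V$ be the set of all these points, with the shortest-path metric, and let $z=m(m-p+1)$. Place centres on a vertex cover. The only points at weighted distance more than $\alpha$ are then $m(m-p)$ pendants and at most $m$ vertex points. Hence $F^*\le\alpha$.

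Let $S$ be as in the statement, and call a point *good* if its weighted distance from $S$ is at most $c\alpha$. A good pendant is at distance less than $1+\alpha$ from a centre, which must therefore lie in its own group. A good edge point is at distance less than $3\alpha$ from a centre. That centre lies in the group of an end of the edge, or is a point of an edge having an end in common with it.

Suppose $p-t$ groups contain centres, and $b$ edges have no good point. Counting the points which are not good,
$$m(m-p+t+b)\le(1+\varepsilon_0)\,m(m-p+1),$$
so $t+b\le1+\varepsilon_0m$.

At most $t$ centres are edge points. Take both ends of their edges, the $p-t$ vertices whose groups contain centres, and one end of each of the $b$ edges. This is a vertex cover of size at most
$$p+t+b\le(1+2\varepsilon_0)p+1.$$
With $\varepsilon_0=\gamma/3$, this is at most $(1+\gamma)p$ whenever $p\ge3/\gamma$. Smaller instances can be solved exactly, so we have a contradiction. ∎

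## 5. Comments and conclusions

Theorems 1 and 3 determine the approximation threshold of (1.1) for each fixed weight ratio. Without outliers the threshold is 2 whatever the weights [15]. With outliers it rises with $\alpha$ exactly as the bound of Dyer and Frieze does, and stops at 3. Heuristics A and B also apply when centres are confined to prescribed sites, where they give ratios $3+\varepsilon$ and 3 under the same conditions. In that setting no ratio below 3 is possible unless P = NP, even with equal weights and no outliers [13]. The same is therefore true in Corollary 2.

Problem (1.1) is also called the priority $k$-center problem with outliers. For equal weights, ratio 3 was obtained in [7] and ratio 2 in [6]. Bajpai, Chakrabarty, Chekuri and Negahbani [4] obtained ratio 9 in general, a bound also implicit in [12], and raised the possibility of ratio 3. They attained 3 for two distinct weights and observed that it is then best possible. Theorem 3 refines that observation by giving the dependence on $\alpha$ and allowing extra outliers. Chekuri and Song [8] obtained $1+3\sqrt3$ in general and 3.94 for three distinct weights. Theorem 1 gives 3 for any fixed number of distinct weights.

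Payments, tight sites and the graph $G(y)$ come from the method of Jain and Vazirani [14], with penalties as in [7]. Treating heavy points first is the idea of [15]. Archer, Rajagopalan and Shmoys [3] showed how maximum independent sets make the number of centres vary continuously with the price. Ahmadian, Norouzi-Fard, Svensson and Ward [1] made such a path algorithmic for $k$-means. Our additions are the stability bound of Lemma 1 and, chiefly, Lemma 5, which avoids following a path at all.

For particular cost functions, results related to Corollary 1 are known. Deng [9] treats distances with individual discounts, and Byrka et al. [5] obtain better constants for powers of the distance. Corollary 1 needs no growth or continuity condition, and its functions may differ from point to point. Larger constant ratios than that of Corollary 2 were obtained in [9,11] for a related model in which the locations are random.

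The running times here are far from the $O(np)$ of the greedy heuristic, and we make no practical claim for them. The main question left is whether the two heuristics can be combined. For $\alpha$ polynomial in $n$, Theorem 1 gives ratio $3+\varepsilon$ with $z$ outliers in quasi-polynomial time. We do not know how to achieve this in polynomial time for unrestricted $\alpha$.

## References

[1] S. Ahmadian, A. Norouzi-Fard, O. Svensson and J. Ward, "Better guarantees for k-means and Euclidean k-median by primal-dual algorithms", *SIAM J. Computing* **49** (2020).

[2] P. Alimonti and V. Kann, "Some APX-completeness results for cubic graphs", *Theoret. Comput. Sci.* **237**, 123–134 (2000).

[3] A. Archer, R. Rajagopalan and D.B. Shmoys, "Lagrangian relaxation for the k-median problem: New insights and continuity properties", in: *Proceedings of ESA*, 2003.

[4] T. Bajpai, D. Chakrabarty, C. Chekuri and M. Negahbani, "Revisiting priority k-center: Fairness and outliers", in: *Proceedings of ICALP*, 2021; arXiv:2103.03337.

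[5] J. Byrka, Y. Guo, Y. Hu, S. Li, C. Wan and Z. Wang, "k-Clustering via iterative randomized rounding", arXiv:2604.06046 (2026).

[6] D. Chakrabarty, P. Goyal and R. Krishnaswamy, "The non-uniform k-center problem", *ACM Trans. Algorithms* **16** (2020).

[7] M. Charikar, S. Khuller, D.M. Mount and G. Narasimhan, "Algorithms for facility location problems with outliers", in: *Proceedings of SODA*, 2001.

[8] C. Chekuri and J. Song, "Colorful priority k-supplier", arXiv:2406.14984 (2024).

[9] S. Deng, "On clustering with discounts", arXiv:2111.09505 (2021).

[10] M.E. Dyer and A.M. Frieze, "A simple heuristic for the p-centre problem", *Oper. Res. Letters* **3**, 285–288 (1985).

[11] S. Guha and K. Munagala, "Exceeding expectations and clustering uncertain data", in: *Proceedings of PODS*, 2009.

[12] D.G. Harris, S. Li, T. Pensyl, A. Srinivasan and K. Trinh, "Approximation algorithms for stochastic clustering", *J. Mach. Learn. Res.* **20** (2019).

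[13] D.S. Hochbaum and D.B. Shmoys, "A unified approach to approximation algorithms for bottleneck problems", *J. ACM* **33**, 533–550 (1986).

[14] K. Jain and V.V. Vazirani, "Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation", *J. ACM* **48**, 274–296 (2001).

[15] J. Plesník, "A heuristic for the p-center problem in graphs", *Discrete Appl. Math.* **17**, 263–268 (1987).
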